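# The Worst-Case Price of Surveillance in Patrolling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A patrol that works against an attacker who cannot see it may fail against one who can. We ask how much protection can be lost in this way, in the patrolling model of Nagórko et al. [2024] with arbitrary coverage functions. Suppose that all targets have equal value, an attack takes $\tau$ turns, and a blind attacker can be captured with probability $v\in(0,1)$. On complete graphs, the worst-case value against an observing attacker is exactly $1-(1-v/\tau)^{\tau-1}$, whether he sees the current position or the entire history. If travel between locations takes up to $d\ge1$ intermediate turns and he sees the entire history, the exponent becomes $\tau-2\sqrt{(1-v)\tau d}+O_v(d)$. The smallest attack time that restores the blind value in every game on a directed graph with this travel time is exactly $2(\tau+d)$. The guarantees come from splicing independent excerpts of a blind patrol. The matching upper bounds come from an inequality that compares what a patrol gains by coordinating its visits with what it thereby reveals.

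## 1 INTRODUCTION

Ports, pipelines and offshore installations are guarded by boats, drones and steerable sensors, and most of these can be watched from outside. An efficient patrol coordinates its visits so as not to inspect the same place twice. Unfortunately, coordination also makes future visits predictable. An operator who learns that her patrol is under surveillance would like to know how much protection she can keep.

Two bodies of research treat the extreme cases. In the first, the attacker knows the defender's strategy but sees none of her moves [Alpern et al., 2011, Kempe et al., 2018]. In the second, he sees all of them [Basilico et al., 2012, Klaška et al., 2021]. For the latter attacker, Brázdil et al. [2015] compute nearly optimal strategies in exponential time. They also attain a counting bound on complete graphs, provided that each location covers only itself and a divisibility condition holds. Intermediate attackers have been studied for particular graphs or strategy classes. Alpern et al. [2019] show that observation at the attacked node can reduce the capture probability fourfold in specific models. Yang et al. [2024] study Markov patrols under three levels of visibility, and John et al. [2026] optimize lifted Markov chains against an attacker who sees the current position.

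Nagórko et al. [2024] place the two extremes on one scale by letting the attacker see the last $h$ positions. Their experiments on random networks (Section 7.3 of their paper) indicate that a blind attacker gains more from the ability to observe than from a shorter attack. This suggests a question that, to our knowledge, has not been studied: **given the value against a blind attacker, how much can surveillance cost, in capture probability and in attack time?**

One part of the answer is familiar. Replacing correlated choices by independent ones preserves a $1-1/e$ fraction of a coverage objective. This is the correlation gap of Agrawal et al. [2012], and Xu et al. [2015] use related sampling methods against information leakage in static security games. It does not show that surveillance *forces* such a loss. A defender with hidden states can coordinate some visits, interleave several plans and change plans at secret times. The main work of this paper is to bound what all such strategies can achieve.

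Our contributions are as follows. Items 1–4 assume equal target values and a common attack time $\tau$, and items 1–2 assume a blind value $v\in(0,1)$.

1. On complete graphs, we show that the worst-case value is exactly $1-(1-v/\tau)^{\tau-1}$ for every observation length $h\ge1$ (Theorem 3.1).

2. With travel time $d\ge1$, we show that full observation costs $2\sqrt{(1-v)\tau d}+O_v(d)$ turns in the exponent. Seeing only the current position already costs at least $\sqrt{2(1-v)\tau d}-2d$ (Theorem 3.1).

3. We prove that $2(\tau+d)$ is the exact attack time needed to restore the blind value in all games on directed graphs (Theorem 3.2). For a fixed $v<1-1/e$ and full observation, we find the required time up to $O_v(d+1)$ (Corollary 3.1).

4. We show that attack time at least $\tau+2\sqrt{\tau d}$ is needed against full observation even on undirected graphs where a location covers only itself (Theorem 5.2).

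5. For bounded $d$, arbitrary target values and sufficiently long attacks, we compute in polynomial time one strategy that is within a factor arbitrarily close to $1-1/e$ of optimal for every $h$ (Theorem 6.1).

**Example 1.1.** A steerable camera guards a harbor. In each turn it shows one view, and each view covers several berths. An intrusion takes 100 turns, and the operator has a schedule that detects at least half of the intrusions at every berth. She then learns that the direction of the camera is visible from the sea.

## 2 THE MODEL

### 2.1 A PATROLLING GAME

We follow Nagórko et al. [2024, Section 3]. A **game** consists of a finite directed graph $(L,R)$ of locations and routes, a finite set $T$ of targets, and a **coverage function** $\Gamma\colon L\times T\to[0,1]$. Each route takes one turn. Long routes are subdivided, and one location may encode the positions of several units. The **capture probability** of a finite path $w$ at target $j$ is

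$$D_j(w)=1-\prod_t\bigl(1-\Gamma(w_t,j)\bigr).$$

Until Section 6, all targets have value 1 and the same attack time, which we treat as a parameter.

A game has **travel time at most $d$** if for all $x,y\in L$, possibly equal, there is a path from $x$ to $y$ with at least one route and at most $d$ intermediate locations. Thus $d=0$ describes a complete graph with self-loops. In a strongly connected graph, one may take $d$ to be the diameter.

### 2.2 OBSERVATIONS AND VALUES

A **strategy** $\mu$ is the law of a shift-invariant random path $X_0,X_1,\ldots$, and $X_{s:t}$ denotes $(X_s,\ldots,X_t)$. A **history ending at $s$** is an event $\{X_{0:s}=w\}$ of positive probability. With attack time $n$, an attack launched at $s$ occupies the turns $s,\ldots,s+n-1$, which we call the **window of $s$**.

The values of $\mu$ against a blind attacker and against observation length $h\ge1$ are

$$V_0(\mu,n)=\min_j \mathrm E\,D_j(X_{0:n-1}),\qquad V_h(\mu,n)=\min_{j,H}\mathrm E\bigl[D_j(X_{h-1:h+n-2})\mid H\bigr],$$

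where $H$ ranges over histories ending at $h-1$. The value against full observation is $V_\infty=\inf_hV_h$. We put $v_h(n)=\sup_\mu V_h(\mu,n)$. This is nondecreasing in $n$ and, by shift-invariance, nonincreasing in $h$. For $h=0$ the supremum is attained, by compactness.

### 2.3 THE WORST-CASE VALUE

Fix integers $\tau\ge1$ and $d\ge0$, and a number $v\in(0,1)$. We define

$$F_h(n)=\inf\{v_h(n): \text{the game has travel time at most } d \text{ and } v_0(\tau)\ge v\}.$$

The case $n=\tau$ measures the loss of capture probability. Larger $n$ lets us measure the loss in time. We write

$$p=v/\tau,\qquad W=pn,$$

so $W=v$ when $n=\tau$. The **effective time** $\Theta_h(n)$ is defined by

$$F_h(n)=1-(1-p)^{\Theta_h(n)}.$$

It is the number of independent inspections, each successful with probability $p$, that the watched patrol is worth.

## 3 THE PRICE OF SURVEILLANCE

### 3.1 THE PRICE IN CAPTURE PROBABILITY

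All proofs are collected in the Appendix.

**Theorem 3.1.** *Assume that $W<1$.*

*(a) If $d=0$, then $\Theta_h(n)=n-1$ for every $1\le h\le\infty$.*

*(b) If $d\ge1$ and $n\le2\tau$, then for an absolute constant $C$,*

$$\Bigl|\Theta_\infty(n)-\bigl(n-2\sqrt{(1-W)nd}\,\bigr)\Bigr|\le\frac{Cd}{(1-W)^7}.$$

*(c) If $d\ge1$, then $\Theta_1(n)\le n-\sqrt{2(1-W)nd}+2d$.*

*The same holds if the infimum defining $F_h$ is restricted to undirected graphs.*

On complete graphs, therefore, the current position alone does all the worst-case damage. For $n=\tau$, the retained fraction of the blind value tends to $1-1/e$ as $\tau\to\infty$ and $v\to1$. At $v=1$ itself nothing is lost, since a patrol that captures with probability one does so after every history.

### 3.2 THE PRICE IN ATTACK TIME

**Theorem 3.2.** *For every $1\le h\le\infty$, the smallest $n$ such that $v_h(n)\ge v_0(\tau)$ in all games with travel time at most $d$ is $2(\tau+d)$.*

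The games that need this much time have blind value close to 1. For smaller values, less time suffices.

**Corollary 3.1.** *Fix $0<v<1-1/e$ and let $\lambda=-\ln(1-v)$. The smallest $n$ with $F_\infty(n)\ge v$ is*

$$\frac{\lambda}{v}\,\tau+2\sqrt{\frac{\lambda(1-\lambda)}{v}\,\tau d}+O_v(d+1).$$

**Example 3.1.** Suppose that the harbor camera can switch between any two views in one turn. The operator can then keep a detection probability of $1-0.995^{99}\approx0.391$, and no larger number is valid for all harbors. To be sure of returning to $1/2$, she has to slow intrusions from 100 to 140 turns.

## 4 A SPLICING STRATEGY

We first note that short excerpts of a shift-invariant patrol are at least as efficient as long ones. For return times, the same concavity appears in Kempe et al. [2018, Proposition 2.1].

**Lemma 4.1.** *For a strategy $\mu$, let $f_j(x)=\mathrm E\,D_j(X_{1:x})$ and $f_j(0)=0$. Then $f_j(x)\ge f_j(\tau)\min(x,\tau)/\tau$ for all integers $x\ge0$.*

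The **splicing strategy** draws a path from an optimal blind strategy and follows it for some number of turns. It then draws an independent path, travels to its first location, and repeats. We use excerpt lengths that are either constant or geometric. In the geometric case with mean $\ell$, the excerpt ends after each of its turns independently with probability $1/\ell$.

Surveillance may reveal the current excerpt, but it reveals nothing about later ones.

**Lemma 4.2.** *Consider a game with travel time at most $d$ and $v_0(\tau)\ge p\tau$, where $0\le p\le1/\tau$. Let $\ell_0,\ell_1,\ldots$ be equal positive integers or i.i.d. geometric variables, and let*

$$x_i=\min\bigl\{\ell_i,\ (n-(i+1)d-\ell_0-\cdots-\ell_{i-1})^+\bigr\}.$$

*Then $v_\infty(n)\ge1-\mathrm E\prod_{i\ge1}\bigl(1-p\min(x_i,\tau)\bigr)$.*

**Lemma 4.3.** *There is an absolute constant $C_0$ such that, if $n\le2\tau$ and $\max(1,\sqrt{nd})\le\ell\le n$, then*

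$$F_\infty(n)\ge1-\exp\Bigl(-p\Bigl[n-(1-W)\ell-\frac{nd}{\ell}-C_0\Bigl(1+\frac{\ell^2}{n}\Bigr)\Bigr]\Bigr).$$

The defender loses about $\ell$ turns on the exposed excerpt and $nd/\ell$ turns on travel. She regains about $W\ell$ turns because visits within an excerpt are coordinated. The best balance is $\ell=\sqrt{nd/(1-W)}$.

Lemma 4.3 does not assume $W<1$, and it shows that the threshold 1 in Theorem 3.1(a) cannot be raised. Fix $v$ and $n/\tau\le2$ with $W>1$, and take $d=0$ and $\ell=\varepsilon n$ with $\varepsilon$ small. Then $\Theta_\infty(n)\ge(1+\delta)n$ for some $\delta>0$ and all large $\tau$.

## 5 AN UPPER BOUND THEOREM

### 5.1 A DISTRICT GAME

The **district graph** has $m\ge2$ districts. District $r$ is a clique of $\tau$ **posts** $(r,1),\ldots,(r,\tau)$. If $d=0$, all posts are adjacent. If $d\ge1$, each district has an access path of $\lceil d/2\rceil$ further locations, the first of which is adjacent to all its posts. The last locations of these paths form a clique when $d$ is even and are identified when $d$ is odd. All routes are two-way and all locations have self-loops.

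This graph has travel time at most $d$. Visits to posts of different districts are separated by at least $d$ turns spent outside posts.

The **district game** uses a partition system of the kind employed by Feige [1998], with one district removed for each target. A target is a pair $(r_*,\varphi)$, where $r_*$ is a district and $\varphi\colon\{1,\ldots,m\}\to\{1,\ldots,\tau\}$. For a parameter $\gamma\in(0,1]$, we set

$$\Gamma\bigl((r,i),(r_*,\varphi)\bigr)=\gamma\quad\text{if } r\ne r_*\text{ and }\varphi(r)=i.$$

All other coverage is zero. Choosing a district uniformly and cycling through its posts with a uniform phase gives

$$v_0(\tau)\ge\gamma(1-1/m).\tag{1}$$

### 5.2 COORDINATION AND EXPOSURE

Let $q=\gamma/\tau$ and $\eta=1-qn$, and assume that $\eta>0$. Fix any strategy $\mu$. Let $r_t$ be the district of $X_t$ if $X_t$ is a post, and let $r_t=0$ otherwise. For $r\ge1$, let $x_{s,r}$ count the turns $t$ in the window of $s$ with $r_t=r$. We define

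$$A_s=\sum_{r\ge1}x_{s,r},\qquad U_s=x_{s,r_s},\qquad G_s=\sum_{r\ge1,\ r\ne r_s}\ \sum_{c=0}^{x_{s,r}-1}g(c),$$

where $U_s=0$ if $r_s=0$, and

$$g(c)=\frac{qc}{1-q(c+1)}\qquad(0\le c\le n-1).$$

Here $A_s$ is the time spent at posts and $U_s$ is the part of it spent in the exposed district. The term $G_s$ bounds the gain from coordinating visits in the other districts.

**Lemma 5.1.** *For each history $H$ ending at $s$, there is a target at which an attack launched at $s$ escapes capture with conditional probability at least $(1-q)^{\mathrm E[A_s-U_s+G_s\mid H]}$.*

The next inequality is the key step. Consider two nearby visits to one district. They give the defender about $q$ extra turns in each of at most $n$ windows, and they cost her a whole turn in the window that starts at the first visit. Many visits to one district give a larger gain per window, but they also leave fewer windows in which that district is unexposed. The second effect compensates for the first on every path.

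**Lemma 5.2.** *For every infinite path, every $s_0\ge0$ and every $0<\omega<1$,*

$$\sum_{s\ge s_0}\omega^sG_s\le(1-\eta)\,\omega^{-n}\sum_{s\ge s_0}\omega^s(U_s-1)^+.$$

*Consequently, $\mathrm E\,G_0\le(1-\eta)\,\mathrm E(U_0-1)^+$.*

Keeping the exposure small forces the defender to travel. Let

$$u=\sup\{\mathrm E[U_s\mid H]: s\ge0,\ H\text{ a history ending at }s\}.$$

**Lemma 5.3.** *For any strategy on the district graph with $d\ge1$, any $n$, and any history $H$ ending at $s$,*

$$\mathrm E[A_s\mid H]\le n+d-\frac{d(n+d)}{u+d}.$$

**Theorem 5.1.** *In a district game with $\eta>0$, write $V_h(\mu,n)=1-(1-q)^{\theta_h}$. Every strategy $\mu$ satisfies the following.*

*(a) If $d=0$, then $\theta_1\le n-1$.*

*(b) If $d\ge1$, then $\theta_\infty\le n-2\sqrt{\eta nd}+802\,d/\eta^7$.*

*(c) If $d\ge1$, then $\theta_1\le n-\sqrt{2\eta nd}+2d$.*

### 5.3 TARGETS AS LOCATIONS

The square-root loss does not depend on elaborate coverage functions.

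**Theorem 5.2.** *On the district graph with $d\ge1$, let the targets be the posts and let each post cover only itself, with probability one. Then for every $n$,*

$$\frac{v_\infty(n)}{v_0(\tau)}\le\frac{m}{m-1}\cdot\frac{(\sqrt{n+d}-\sqrt d)^2}{\tau}.$$

*In particular, $v_\infty(n)\ge v_0(\tau)$ can hold for all $m$ only if $n\ge\tau+2\sqrt{\tau d}$.*

## 6 AN ALGORITHM

We now allow target values $\alpha_j>0$ and attack times $\tau_j$. The values $V_h$ and $v_h$ are defined as before, with payoff $\alpha_jD_j$ on windows of length $\tau_j$.

The SHIELD algorithm of Nagórko et al. [2024], run on the full space of paths, uses up to $|L|^{h+\max_j\tau_j-1}$ states. Splicing needs only a distribution $\pi$ on paths with $\ell$ locations. We find it with the following linear program.

$$\begin{aligned}\max_{\xi,\pi}\quad&\xi\\ \text{s.t.}\quad&\xi\le\alpha_j&&\text{for } j\in T,\\ &\xi\le\alpha_j\frac{\tau_j}{\ell}\sum_w\pi_wD_j(w)&&\text{for } j\in T,\\ &\textstyle\sum_w\pi_w=1,\quad\pi\ge0.\end{aligned}\tag{2}$$

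For $\ell=1$, the second constraint is the bound in Theorem 5.1 of their paper.

**Theorem 6.1.** *Let $0<\varepsilon<1/2$ and $\ell=\lceil(d+1)/\varepsilon\rceil$. Suppose that the travel time is at most $d$ and that $\tau_j\ge2\ell/\varepsilon$ for all $j$. Let $(\xi,\pi)$ solve (2). Splicing independent paths drawn from $\pi$ gives a strategy $\nu$ with a finite hidden Markov model such that, for every $0\le h\le\infty$,*

$$(1-1/e)(1-2\varepsilon)\,\xi\le V_h(\nu)\le v_h\le\xi.$$

*For each $h$, approximating $v_h$ within a constant factor greater than $1-1/e$ is NP-hard, even for $d=0$ and attack times above any fixed constant.*

The program has at most $|L|^\ell+1$ variables, so it has polynomial size for fixed $d$ and $\varepsilon$. The hardness statement follows directly from Feige [1998].

## 7 CONCLUSIONS

We determined the worst-case price of surveillance when $W<1$. The answer is exact on complete graphs, and it is sharp up to $O_W(d)$ turns under full observation with travel time $d$ and $n\le2\tau$. We also found the exact attack time that offsets surveillance in all games.

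Three cases remain open. We do not know $F_h$ in general when $W\ge1$. For $h=1$, the coefficient of $\sqrt{(1-W)nd}$ is only located between $\sqrt2$ and $2$. Finally, the tightness of the leading term $1-e^{-v}$ uses coverage functions with exponentially many targets, and we do not claim it for games in which each location covers only itself.

## A PROOFS

### A.1 THE PROOF OF LEMMA 4.1

Write $\Gamma_t=\Gamma(X_t,j)$. For $x\ge1$,

$$0\le f_j(x+1)-f_j(x)=\mathrm E\Bigl[\Gamma_{x+1}\prod_{t=1}^x(1-\Gamma_t)\Bigr]\le\mathrm E\Bigl[\Gamma_{x+1}\prod_{t=2}^x(1-\Gamma_t)\Bigr].$$

By shift-invariance, the last expression equals $f_j(x)-f_j(x-1)$. Hence $f_j$ is nondecreasing and concave with $f_j(0)=0$, which gives the claim. $\square$

### A.2 THE PROOF OF LEMMA 4.2

Splice an optimal blind strategy, drawing each path only when the preceding excerpt ends. Call an excerpt *current* at turn $s$ if the defender is following it or travelling to it. Condition on all random choices made up to her arrival at $X_s$. These determine $X_{0:s}$.

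Counting from turn $s$ inclusive, she spends at most $d$ turns reaching the current excerpt and at most $\ell_0$ turns on it. In the geometric case, $\ell_0$ has the stated law by memorylessness. Each later excerpt is preceded by at most $d$ turns of travel. The window of $s$ therefore contains the first $x_i$ locations of the $i$-th later excerpt.

The numbers $x_i$ depend only on the lengths, and the later paths are independent of the lengths and of one another. By Lemma 4.1, the conditional escape probability is at most $\mathrm E\prod_{i\ge1}(1-p\min(x_i,\tau))$. Denote this number by $1-c$.

It remains to obtain shift-invariance. For all $t\ge0$, all targets $j$ and all paths $w$ with $h$ locations, we have shown that

$$\mathrm E\Bigl[\bigl(D_j(X_{t+h-1:t+h+n-2})-c\bigr)\mathbf 1\{X_{t:t+h-1}=w\}\Bigr]\ge0.$$

Average the first $N$ shifts of the law of the spliced path and take a weak limit point as $N\to\infty$. It exists by compactness and is shift-invariant. Each inequality involves finitely many coordinates, so it passes to the limit. The limit strategy has $V_\infty\ge c$. $\square$

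### A.3 THE PROOF OF LEMMA 4.3

Note that $W\le2$ and $d\le\ell^2/n$. Cut the sequence $1,2,\ldots$ after each element independently with probability $1/\ell$, and apply Lemma 4.2 to the lengths $\ell_0,\ell_1,\ldots$ of the pieces. Let $N$ be the number of cuts made after the elements $1,\ldots,n$. Let $a_k$ be the number of elements that precede $k$ in its piece. Put

$$S=\{k:\ell_0<k\le n-d(N+1)\},\qquad M=n-|S|,\qquad J=|\{k\le n:a_k\ge\tau\}|.$$

The set $S$ meets piece $i\ge1$ in an initial segment of length at most $x_i$. For $x\le\tau$,

$$1-px=\prod_{a=0}^{x-1}\Bigl(1-\frac p{1-pa}\Bigr)\le\exp\Bigl(-p\sum_{a=0}^{x-1}(1+pa)\Bigr).$$

Since $1+pa_k\le3$ for $k\le n$, it follows that

$$\prod_{i\ge1}\bigl(1-p\min(x_i,\tau)\bigr)\le e^{-p(n-Z)},\qquad Z=M-p\sum_{k\in S}a_k+3J.$$

*The mean of $Z$.* We have $M\le\ell_0+d(N+1)$, so $\mathrm E M\le\ell+nd/\ell+d$. With $\rho=1-1/\ell$, we have $\Pr(a_k\ge i)=\rho^i$ for $i<k$. Hence $\mathrm E a_k=(\ell-1)(1-\rho^{k-1})$, and

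$$\sum_{k\le n}\mathrm E a_k\ge(\ell-1)(n-\ell),\qquad \mathrm E J\le ne^{-n/(2\ell)}\le\frac{8\ell^2}{n}.$$

The indices $k\le\ell_0$ contribute at most $\mathrm E\ell_0^2\le2\ell^2$ to the first sum. The event $\{k>n-d(N+1)\}$ is increasing in the cuts, while $a_k$ is decreasing. An increasing and a decreasing function of independent bits have nonpositive covariance [Harris, 1960]. Thus the indices $k>n-d(N+1)$ contribute at most $\ell d\,\mathrm E(N+1)\le2\ell^2$. We obtain $\mathrm E\sum_{k\in S}a_k\ge n\ell-n-5\ell^2$, and so

$$\mathrm E Z\le(1-W)\ell+\frac{nd}\ell+2+\frac{35\ell^2}{n}.$$

*The second moment of $Z$.* We have $\|\ell_0\|_2,\|a_k\|_2\le\sqrt2\,\ell$ and $d\|N+1\|_2\le3nd/\ell\le3\ell$. Also $\mathrm E J^2\le n\,\mathrm E J\le8\ell^2$. The triangle inequality gives $\|Z\|_2\le16\ell$.

Finally, $pZ\le4W\le8$, and $e^y\le1+y+e^8y^2/2$ for $y\le8$. Therefore

$$\mathrm E e^{pZ}\le\exp\bigl(p\,\mathrm E Z+128e^8p^2\ell^2\bigr).$$

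Since $p\ell^2\le2\ell^2/n$, the lemma follows. $\square$

### A.4 THE PROOF OF LEMMA 5.1

Let $r_*=r_s$ if $r_s\ne0$, and $r_*=1$ otherwise. Attack $(r_*,\varphi)$ with $\varphi$ uniformly random. If post $(r,i)$ is visited $y_{r,i}$ times in the window, the escape probability averaged over $\varphi$ is

$$\prod_{r\ne r_*}\frac1\tau\sum_{i=1}^\tau(1-\gamma)^{y_{r,i}}\ \ge\ \prod_{r\ge1,\ r\ne r_s}(1-qx_{s,r}),$$

by Bernoulli's inequality.

Let $K=1/q>n$. Since $(1+1/y)^y$ increases for $y>0$, comparing $y=K-1-c$ with $y=K-1$ gives

$$1-\frac1{K-c}\ge(1-q)^{(K-1)/(K-1-c)}=(1-q)^{1+g(c)}\qquad(0\le c\le n-1).$$

Now $1-qx=\prod_{c<x}\bigl(1-\frac1{K-c}\bigr)$, so the averaged escape probability is at least $(1-q)^{A_s-U_s+G_s}$. Condition on $H$, apply Jensen's inequality, and choose a $\varphi$ that does at least as well as the average. $\square$

### A.5 THE PROOF OF LEMMA 5.2

Let $c_{s,t}$ count the turns $t'\in[s,t)$ with $r_{t'}=r_t$. Then $G_s$ is the sum of $g(c_{s,t})$ over $s<t<s+n$ with $r_t\notin\{0,r_s\}$.

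Fix $t\ge s_0$ with $r_t\ne0$. Let $b_t$ count the turns $s$ with $\max(s_0,t-n+1)\le s<t$ and $r_s=r_t$. Turn $t$ contributes to $G_s$ for at most $n-1-b_t$ values of $s\ge s_0$. For each of them, $c_{s,t}\le b_t$ and $\omega^s\le\omega^{t-n}$. Since $g$ is increasing and $K=1/q>n$, the total contribution of $t$ is at most

$$\omega^{t-n}(n-1-b_t)\,g(b_t)=\omega^{t-n}b_t\,\frac{n-1-b_t}{K-1-b_t}\le\omega^{t-n}b_t\,\frac nK.$$

We have $n/K=1-\eta$. The sum $\sum_t\omega^tb_t$ counts the pairs $s_0\le s<t<s+n$ with $r_s=r_t\ne0$, each with weight $\omega^t\le\omega^s$. It is therefore at most $\sum_{s\ge s_0}\omega^s(U_s-1)^+$.

For the last claim, take expectations, use shift-invariance, cancel $\sum_s\omega^s$, and let $\omega\to1$. $\square$

### A.6 THE PROOF OF LEMMA 5.3

List the turns of the window that are spent at posts. Split this list into maximal runs in one district, called *stints*, and let $k$ be their number. Consecutive stints are separated by at least $d$ turns outside posts, so

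$$A_s+(k-1)d\le n.\tag{3}$$

Whether turn $t$ starts a stint is determined by $X_{0:t}$, and a stint that starts at $t$ has at most $U_t$ turns. Conditioning on $X_{0:t}$ for each $t$, as in Wald's identity, gives $\mathrm E[A_s\mid H]\le u\,\mathrm E[k\mid H]$. Together with (3), this yields $\mathrm E[A_s\mid H]\le u(n+d)/(u+d)$, which is the stated bound. $\square$

### A.7 THE PROOF OF THEOREM 5.1

Apply Lemma 5.1 with $s=0$ and average over $X_0$. With Lemma 5.2, this gives

$$\theta_1\le\mathrm E A_0-\mathrm E U_0+(1-\eta)\,\mathrm E(U_0-1)^+.\tag{4}$$

**Part (a).** Here $A_0=n$ and $U_0\ge1$. Thus (4) reads $\theta_1\le n-1-\eta\,\mathrm E(U_0-1)\le n-1$.

**Part (c).** Let $z_1,\ldots,z_k$ be the sizes of the stints in the window of $0$, and let $y=n+d-A_0>0$. By (3), $k\le y/d$. The Cauchy–Schwarz inequality and $A_0^2\ge2nA_0-n^2\ge n^2-2ny$ give

$$\sum_{s=0}^{n-1}U_s\ge\frac12\sum_iz_i^2\ge\frac{dA_0^2}{2y}\ge\frac{dn^2}{2y}-dn.$$

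The left side has expectation $n\,\mathrm E U_0$. By (4),

$$\theta_1\le\mathrm E A_0-\eta\,\mathrm E U_0\le n+2d-\mathrm E\Bigl[y+\frac{\eta nd}{2y}\Bigr]\le n+2d-\sqrt{2\eta nd}.$$

**Part (b).** By Lemma 5.1, every history $H$ ending at $s$ satisfies

$$\theta_\infty\le\mathrm E[A_s-U_s+G_s\mid H].\tag{5}$$

*Step 1: a bound in terms of $u$.* In the definition of $G_s$, match the term $g(c)$ of district $r$ with the visit $t$ to $r$ that is followed by exactly $c$ further visits to $r$ in the window. Then $c+1\le U_t\le n$, so

$$G_s\le\sum_{t=s}^{s+n-1}\frac{qU_t}{1-qU_t}\le\sum_{t=s}^{s+n-1}\Bigl(qU_t+\frac{q^2U_t^2}{\eta}\Bigr).\tag{6}$$

If $r_t\ne0$, the sum of $U_{t'}$ over the turns $t'$ in the window of $t$ with $r_{t'}=r_t$ is at least $1+2+\cdots+U_t\ge U_t^2/2$. Conditioning each term on $X_{0:t'}$ gives

$$\mathrm E[U_t^2\mid X_{0:t}]\le2u\,\mathrm E[U_t\mid X_{0:t}]\le2u^2.$$

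Since $q\le1/n$, inequality (6) yields $\mathrm E[G_s\mid H]\le(1-\eta)u+2u^2/(\eta n)$. Insert this and Lemma 5.3 into (5), and choose histories along which $\mathrm E[U_s\mid H]\to u$. We get

$$\theta_\infty\le n+d-\frac{d(n+d)}{u+d}-\eta u+\frac{2u^2}{\eta n}.$$

As $nd/(u+d)+\eta(u+d)\ge2\sqrt{\eta nd}$, this implies

$$\theta_\infty\le n-2\sqrt{\eta nd}+2d+\frac{2u^2}{\eta n}.\tag{7}$$

*Step 2: a bound on $u$.* Let $\Lambda=2\sqrt{nd}$. We may assume that $\theta_\infty\ge n-\Lambda$, since otherwise the claim holds. Fix a history $H$ ending at $s_0$. By (5), $A_s\le n$ and the tower property,

$$\mathrm E[U_s\mid H]\le\Lambda+\mathrm E[G_s\mid H]\qquad\text{for all }s\ge s_0.\tag{8}$$

Choose $\omega$ with $\omega^{-n}=1+\eta/2$. Then $(1-\eta)\omega^{-n}\le1-\eta/2$ and $1-\omega\ge(1-\omega^n)/n\ge\eta/(3n)$. Let

$$\Sigma=\sum_{s\ge s_0}\omega^{s-s_0}\,\mathrm E[U_s\mid H]<\infty.$$

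Summing (8) with these weights and applying Lemma 5.2 gives $\Sigma\le\Lambda/(1-\omega)+(1-\eta/2)\Sigma$. Hence $\Sigma\le6\Lambda n/\eta^2$. By the first inequality in (6),

$$\mathrm E[G_{s_0}\mid H]\le\frac q\eta\,\omega^{-n}\,\Sigma\le\frac{9\Lambda}{\eta^3}.$$

Since $H$ was arbitrary, (8) with $s=s_0$ gives $u\le10\Lambda/\eta^3$. The last term of (7) is then at most $800d/\eta^7$. $\square$

### A.8 THE PROOF OF THEOREM 5.2

The strategy used for (1) gives $v_0(\tau)\ge1/m$. After a history $H$ ending at $s$, attack a uniformly random post outside district $r_s$, or outside district 1 if $r_s=0$. The capture probability is at most $\mathrm E[A_s-U_s\mid H]/((m-1)\tau)$. By Lemma 5.3 and the definition of $u$, the infimum of the numerator over histories is at most

$$n+2d-\frac{d(n+d)}{u+d}-(u+d)\le(\sqrt{n+d}-\sqrt d)^2.$$

For the last claim, let $m\to\infty$ to obtain $\sqrt{n+d}\ge\sqrt\tau+\sqrt d$. $\square$

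### A.9 THE PROOF OF THEOREM 3.1

*Upper bounds.* Take district games with $\gamma=vm/(m-1)$. For large $m$ we have $\gamma\le1$ and $\eta>0$, and (1) gives $v_0(\tau)\ge v$. As $m\to\infty$, we have $q\to p$ and $\eta\to1-W$. Theorem 5.1 gives all three upper bounds by continuity. These games are undirected.

*Lower bounds.* For (a), Lemma 4.2 with all lengths equal to 1 gives $F_\infty(n)\ge1-(1-p)^{n-1}$. Monotonicity in $h$ completes this part.

For (b), let $\ell=\sqrt{nd/(1-W)}$. If $\ell>n$, then $d/(1-W)>n$, and the lower bound follows from $\Theta_\infty\ge0$. Otherwise Lemma 4.3 gives $F_\infty(n)\ge1-e^{-pB}$ with

$$B=n-2\sqrt{(1-W)nd}-C_0\Bigl(1+\frac d{1-W}\Bigr).$$

If $B>0$, then $-\ln(1-p)\le p/(1-p)$ implies $\Theta_\infty(n)\ge(1-p)B\ge B-1$. If $B\le0$, the same conclusion is immediate. $\square$

### A.10 THE PROOF OF THEOREM 3.2

For sufficiency, apply Lemma 4.2 with $p=v_0(\tau)/\tau$, all lengths equal to $\tau$, and $n=2(\tau+d)$. Then $x_1=\tau$, so $v_\infty(n)\ge v_0(\tau)$.

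For necessity, let $n<2(\tau+d)$ and take the district game with $\gamma=1$. If $d\ge1$, replace the access paths by disjoint one-way paths of $d$ locations, one per district. Every location has a route to the first location of every such path, and the last location of a path has routes to all posts of its district. The travel time is at most $d$, and (1) still holds. We count each path as part of its district and write $\bar r_t$ for the district of $X_t$.

Call a turn $s$ *good* if some district $M_s\ne\bar r_s$ has all its posts visited in the window of $s$. The defender must traverse the access path of $M_s$ after turn $s$. Hence she spends at least $\tau+d$ of the turns $s+1,\ldots,s+n-1$ in $M_s$.

If $s$ and $s+1$ are both good, then $M_s=M_{s+1}$, because otherwise the $n$ turns $s+1,\ldots,s+n$ would include $2(\tau+d)$ distinct turns. Suppose that $0,\ldots,n-1$ are all good. Then $M_t=M_0$ for all these $t$, although $\bar r_t=M_0$ for one of them. This contradicts $M_t\ne\bar r_t$. By shift-invariance, turn $0$ fails to be good with probability at least $1/n$.

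An attacker with $h=1$ can attack $(\bar r_0,\varphi)$ with $\varphi$ uniform. If turn $0$ is not good, each of the at most $n$ other visited districts has an unvisited post, so he escapes with probability at least $\tau^{-n}$. Thus $v_h(n)\le v_1(n)\le1-1/(n\tau^n)$. For $m>n\tau^n$, this is less than $1-1/m\le v_0(\tau)$. $\square$

### A.11 THE PROOF OF COROLLARY 3.1

Constants in this proof may depend on $v$. Put $n_0=\lambda\tau/v$, and note that $\lambda<1$ and $\lambda/v<2$. The inequality $F_\infty(n)\ge v$ is equivalent to

$$\Theta_\infty(n)\ge\frac{\lambda}{-\ln(1-p)}=n_0+O(1).$$

Consider integers $n=n_0+2\sqrt{(1-\lambda)n_0d}+z$ with $|z|\le\sqrt{\tau(d+1)}$. If $(d+1)/\tau$ is small enough, then $n_0/2\le n\le2\tau$ and $W\le(1+\lambda)/2$. In this range, the derivative of $x\mapsto\sqrt{(1-px)xd}$ is $O(\sqrt{d/\tau})$. Theorem 3.1 therefore gives

$$\Theta_\infty(n)=n_0+z+O(d+1).$$

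For small enough $(d+1)/\tau$, the permitted range of $z$ exceeds this error on both sides. Monotonicity of $F_\infty$ then gives the claim.

If instead $(d+1)/\tau$ is bounded below by a constant, both displayed terms of the corollary are $O(d+1)$. So is the smallest $n$, by Theorem 3.2. $\square$

### A.12 THE PROOF OF THEOREM 6.1

By Lemma 4.1, the number $v_0$ and the law of $X_{1:\ell}$ under an optimal blind strategy are feasible for (2). Hence $v_h\le v_0\le\xi$.

The spliced patrol is driven by a finite Markov chain. Its state records the end of the previous excerpt, the current excerpt, and the position on that excerpt or on the connecting path. Start this chain from any stationary distribution.

As in Section A.2, from every state a window of length $\tau_j$ contains at least

$$\Bigl\lfloor\frac{\tau_j}{\ell+d}\Bigr\rfloor-1\ge(1-2\varepsilon)\frac{\tau_j}{\ell}$$

complete excerpts that have not yet been drawn. Each captures independently with probability at least $\ell\xi/(\alpha_j\tau_j)$. The conditional payoff is therefore at least

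$$\alpha_j\bigl(1-e^{-(1-2\varepsilon)\xi/\alpha_j}\bigr)\ge(1-1/e)(1-2\varepsilon)\,\xi,$$

where we used $\xi\le\alpha_j$. By the Markov property, the same bound holds after every history.

For hardness, we use the following result of Feige [1998, Theorem 5.3 and its proof]. For every $\delta>0$, given a set system and an integer $k$, it is NP-hard to distinguish whether some $k$ sets cover all points or every $k$ sets cover at most a $1-1/e+\delta$ fraction of them. Instances with bounded $k$ are solvable by enumeration, so we may assume that $k$ exceeds any fixed constant.

Let the sets be the locations of a complete graph and the points be targets of value 1. Let coverage be membership and the attack time be $k$. In the first case, cycling through a cover gives $v_\infty=1$. In the second, attacking a uniformly random target gives $v_0\le1-1/e+\delta$. Since $v_\infty\le v_h\le v_0$, the claim follows. $\square$
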